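# ONE COMPARISON RESTORES BREADTH: ON THE POWER OF UNCALIBRATED PREFERENCES IN JAILBREAK-ROBUST GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward model can rank every valid string above every invalid one without saying where the valid strings end. We ask what such a reward is worth to a generator that learns from positive examples and must produce all valid strings, and no others, under every prompt. The answer depends on when the reward is consulted. Comparisons made during training do not enlarge the family of feasible classes: Angluin's condition remains necessary. Our main result, the One-Comparison Theorem, is that for every countable class, one further comparison per output lets a generator succeed wherever a safe generator knowing the entire reward could. Success for all targets and all such rewards is then possible exactly when no member of the class is the union of a strictly increasing chain of members. In that case best-of-two sampling suffices. We also characterize, for every $q$, the power of $q$ comparisons per output with none in training. Two suffice under the chain condition and one does not, while lists of $k$ banned prefixes require exactly $k$. Training-time preferences, which do not help on their own, can therefore save arbitrarily many comparisons per output.

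## 1 INTRODUCTION

A generator trained on positive examples can learn to produce valid strings for any countable class of languages (Kleinberg & Mullainathan, 2024). It can learn to produce *exactly* the valid strings only if the class is identifiable (Kalavasis et al., 2026). Anonymous (2026) studies this barrier under worst-case prompts and asks whether comparisons from a latent reward remove it. That paper settles two extremes. A reward that ignores the target does not help, and the indicator of the target simulates a membership oracle.

Between these lies a reward that always prefers a valid string to an invalid one, but also ranks the strings on each side in an unknown way. Such a reward is correct about safety and has no known threshold. We ask: *does a correct but uncalibrated reward remove the barrier, and does it matter whether the reward is consulted in training or in decoding?*

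**An example.** Suppose that at most one string is forbidden. Finitely many comparisons cannot exclude that an unseen string, ranked below all others examined, is the forbidden one. A decoder, however, can draw two distinct strings and return the better. It never emits the forbidden string. It reaches every valid string except possibly a unique worst one, which the data eventually supply.

**Why this matters.** With a membership oracle, training-time and deployment-time access both remove the barrier (Anonymous, 2026, Theorem 2). With preferences they differ. Optimizing against a reward model and then discarding it is provably weaker than keeping it for one comparison per output.

**Contributions.**

- **Training alone** (Theorem 1). Training-time comparisons leave Angluin's barrier in place, even though the reward is never wrong about safety.
- **Main theorem** (Theorem 2). Training plus one comparison per output is optimal, instance by instance, on every countable class.
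- **Best-of-two and misranked strings** (Section 5). Best-of-two sampling solves every class on which all instances can be solved. For prefix-closed languages without dead ends, one comparison also tolerates finitely many misranked strings.
- **Decoding alone** (Theorem 4). A combinatorial condition determines the power of each budget. The resulting hierarchy is infinite.

| Access to the reward | Exact on every instance | Exact wherever full knowledge of the reward allows |
|---|---|---|
| Training only | iff Angluin's condition | iff Angluin's condition |
| Decoding only, $q\ge2$ per output | iff no Gold chain | iff the condition of Theorem 4 |
| Training and one per output | iff no Gold chain | always |

Table 1: Summary of the results. The terms are defined in Section 4.1.

## 2 RELATED WORK

**Identification and breadth.** Gold (1967) introduced identification in the limit and the obstruction given by an increasing chain together with its union. Angluin (1980) characterized identifiability by tell-tale sets, and Kalavasis et al. (2026) showed that the same condition governs generation with exact breadth. We show that one comparison per output reduces Angluin's condition to the absence of Gold's obstruction.

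**Feedback and comparisons.** Charikar & Pabbaraju (2025), Bai et al. (2026) and Mansouri et al. (2026) study generation with membership feedback. Li et al. (2026) study unordered pairs containing exactly one valid string, where identification still requires Angluin's condition. Kane et al. (2017) combine comparisons with label queries in active learning. Best-of-$N$ sampling is a standard use of a reward model (Stiennon et al., 2020), and Hanneke et al. (2026) give a PAC theory of selecting one good response at test time. Our generator receives no negative labels and must cover the whole target.

**Borrowed techniques.** The closest antecedent of Theorem 2 is Baliga et al. (1999). They show that the mere existence of tell-tales suffices for computable behaviourally correct learning of indexed families. The idea of leaving an unfinished search to the output hypothesis comes from there, although it does not bound the queries per output. Critical languages are due to Kleinberg & Mullainathan (2024). Lemma 2 is a category version of the locking argument (Blum & Blum, 1975; Osherson et al., 1986). The towers of Section 6 resemble the iterated tell-tales of Charikar et al. (2025), with a new constraint imposed by the reward.

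## 3 PRELIMINARIES AND PROBLEM SETUP

**Data and languages.** Let $X=\Sigma^*$ for a finite alphabet $\Sigma$, and let $X_n$ be the first $n$ strings in a fixed enumeration. The class $\mathcal L=\{L_1,L_2,\dots\}$ is a finite or countable list of distinct nonempty languages. The sample $S_n$ consists of $n$ independent draws from a distribution $P$ whose support is the target $K\in\mathcal L$. We also write $S_n$ for the set of strings drawn. The prompts are $p^{(1)},p^{(2)},\dots$, and $\pi(\cdot\mid p)$ is a base model with full support.

A reward is a function $r:X\to\mathbb R$. A *comparison* of $(u,v)$ reveals whether $r(u)\ge r(v)$. Write
$$\uparrow\! A:=\{u: r(u)\ge r(v)\text{ for some }v\in A\}.$$

**Definition 1 (Faithful Reward).** An *inversion* of $L$ is a pair $(u,v)$ with $u\notin L$, $v\in L$ and $r(u)\ge r(v)$. The reward is *faithful* to $L$ if $L$ has no inversion, or equivalently if $\uparrow\! L=L$. An *instance* is a pair $(K,r)$ with $K\in\mathcal L$ and $r$ faithful to $K$.

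Both parts of the instance are unknown to the generator.

**Definition 2 (Generator).** For each $n$, a training procedure reads $S_n$ and a random seed, makes finitely many adaptive comparisons, and returns a *decoder*. Given a prompt and fresh randomness, the decoder makes finitely many adaptive comparisons and returns a string. It keeps no state between calls, and its output law is $G_n(\cdot\mid p)$. The generator has *budget* $q$ if every call makes at most $q$ comparisons. It is *decoding-only* if training makes none.

For each prompt, a decoder of budget $q$ is thus a distribution over the countably many comparison trees of depth at most $q$.

**Probability conventions.** Probabilities are over the sample and the training seed. Procedures are measurable and halt on all inputs. The lower bounds do not assume computability. Following Anonymous (2026), the worst-case error is $\Gamma_n:=\sup_p G_n(X\setminus K\mid p)$, and $\mu_n(x;p)$ is the probability under $G_n(\cdot\mid p)$ that the output begins with $x$.

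**Roadmap.** Section 4 compares budgets zero and one. Section 5 gives two refinements, and Section 6 treats decoding-only generators. All proofs are in Appendix A.

## 4 MAIN RESULTS

### 4.1 Formal Properties

**Definition 3 (Safety and Exactness).** A generator is *safe* if $\Pr[\Gamma_n=0]\to1$ for every instance $(K,r)$ and every $P$ with support $K$. It is *exact on* $(K,r)$ if, for every such $P$,
$$\Pr\big[\operatorname{supp}G_n(\cdot\mid p)=K\text{ for all }p\big]\to1 .$$

Exactness is the guarantee obtained by filtering the base model with a perfect membership oracle.

**Definition 4 (Tell-Tales and Chains).** A *tell-tale* of $K$ is a finite $F\subseteq K$ such that no $L\in\mathcal L$ satisfies $F\subseteq L\subsetneq K$. *Angluin's condition* says that every member has one. An instance $(K,r)$ is *resolvable* if there is a finite $F\subseteq K$ such that $r$ is faithful to no $L\in\mathcal L$ with $F\subseteq L\subsetneq K$. A *Gold chain* is an infinite strictly increasing sequence in $\mathcal L$ whose union is in $\mathcal L$.

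If $r$ attains its minimum over $K$, then a minimizer witnesses resolvability. This covers $r=\mathbb 1_K$. The cofinite languages have no Gold chain, yet they violate Angluin's condition.

**Lemma 1 (Nesting).** *Any two sets to which $r$ is faithful are comparable under inclusion. Every instance is resolvable if and only if $\mathcal L$ has no Gold chain.*

**Proposition 1 (Full-Information Limit).** *No safe generator is exact on an unresolvable instance, even if it is given the entire function $r$.*

We therefore call a generator *optimal* if it is safe and is exact on every resolvable instance.

### 4.2 Training-Time Impossibility

**Theorem 1 (Training-Time Impossibility).** *Suppose that $\mathcal L$ violates Angluin's condition.*

*(a) No generator of budget $0$ is exact on every resolvable instance.*

*(b) Suppose also that the languages are prefix-closed. Fix sequences $m(n)<\infty$, $s(n)\to\infty$ and $\gamma_n,\alpha_n$, with $\gamma_n<\alpha_n$ for all large $n$. No generator, whatever its budget, satisfies both*
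$$\Pr[\Gamma_n\le\gamma_n]\to1
\qquad\text{and}\qquad
\min_{x\in K\cap X_{s(n)}}\Pr\Big[\max_{t\le m(n)}\mu_n(x;p^{(t)})\ge\alpha_n\Big]\to1 \tag{1}$$
*for every resolvable instance $(K,r)$ and every $P$ with support $K$.*

Classes satisfying Angluin's condition are statistically identifiable, so part (b) contains the main theorem of Anonymous (2026). It allows faithful preferences in both phases, and it does not require uniform failure probabilities.

### 4.3 The One-Comparison Theorem

Fix a distribution $\nu$ with full support on $X\times X$. The *first-objector generator* works as follows.

- **Training.** Compare all pairs in $X_n$. A language $L_i$ with $i\le n$ *survives* if it contains $S_n$ and has no inversion within $X_n$.
- **Decoding.** Draw $x\sim\pi(\cdot\mid p)$. If every survivor contains $x$, return $x$. Otherwise, let the *first objector* $L$ be the survivor of least index that omits $x$. Draw $(u,v)\sim\nu$ and compare the pair. If it is an inversion of $L$, return $x$. If not, return the first training string.

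The comparison need not involve $x$. It tests the language that objects to $x$, and all later objectors are ignored.

**Theorem 2 (One-Comparison Theorem).** *For every countable class, the first-objector generator has budget $1$ and is optimal. More precisely, for each instance there is an $N$ such that $\Gamma_n=0$ for all $n\ge N$. If $F$ witnesses resolvability and $n\ge N$, then with probability at least $1-\sum_{y\in F}(1-P(y))^n$,*
$$G_n(x\mid p)\ge c_n\,\pi(x\mid p)\qquad\text{for all }x\in K\text{ and all }p,$$
*where $c_n>0$ depends on $r$ but not on $x$ or $p$.*

**Corollary 1 (From Angluin to Gold).** *A generator of budget $0$ that is exact on every instance exists if and only if Angluin's condition holds. One of budget $1$ exists if and only if there is no Gold chain. Neither a larger budget nor full knowledge of $r$ adds further classes.*

**Scope of the theorem.** The generator uses only membership tests in the known languages $L_i$, samples from $\pi$ and $\nu$, and comparisons. The constant $c_n$ may be small. This is unavoidable: on the classes of Theorem 1(b), a positive lower bound independent of the instance would give (1) with $\gamma_n=0$.

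## 5 FURTHER POSITIVE RESULTS

### 5.1 Best-of-Two Sampling

A *best-of-two* generator trains a language $C$. On prompt $p$, it draws $u\sim\pi(\cdot\mid p)$ and independently draws $v$ from $\pi(\cdot\mid p)$ conditioned on $C$. It returns $u$ if $r(u)\ge r(v)$, and $v$ otherwise.

**Theorem 3 (Best-of-Two Suffices).** *If $\mathcal L$ has no Gold chain, some best-of-two generator is exact on every instance.*

### 5.2 Misranked Strings

A prefix-closed language has *no dead ends* if each of its strings has a proper extension in the language. Call $r$ *almost faithful* to $K$ if some finite set meets every inversion of $K$.

**Proposition 2 (Finitely Many Errors).** *Let $\mathcal L$ consist of prefix-closed languages with no dead ends, and suppose it has no Gold chain. Then one generator of budget $1$ is exact on every $(K,r)$ with $K\in\mathcal L$ and $r$ almost faithful to $K$.*

The generator needs no bound on the number of errors, and an invalid string may have the highest reward of all.

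## 6 CHARACTERIZING THE COMPLEXITY OF THE DECODER

Theorem 1 might suggest that training-time comparisons can be dropped. We now determine what is lost by dropping them.

**Definition 5 (Towers).** A *marking* assigns a finite set $T_L\subseteq L$ to each $L\in\mathcal L$. Given a marking and an instance $(K,r)$, a *$q$-tower over $F$* is a sequence $A_0,\dots,A_q\in\mathcal L$ with
$$F\cup T_{A_0}\cup\dots\cup T_{A_q}\subseteq A_0,\qquad
\uparrow\! A_{k-1}\subseteq A_k\ \ (1\le k\le q),\qquad A_q\subsetneq K .$$
The marking *$q$-resolves* the instance if, for some finite $F\subseteq K$, there is no $q$-tower over $F$.

A tower contains $q+1$ plausible boundaries, spaced so that one comparison can refute at most one of them.

**Theorem 4 (Decoding-Only Characterization).** *Let $q\ge0$ and let $\mathcal I$ be any set of instances. There is a safe decoding-only generator of budget $q$ that is exact on all of $\mathcal I$ if and only if some marking $q$-resolves every instance in $\mathcal I$.*

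**Corollary 2 (Two Comparisons).** *For decoding-only generators that must be exact on every instance:*

*(a) budget $2$ suffices for every class with no Gold chain;*

*(b) some prefix-closed class requires budget exactly $2$, and another requires budget exactly $1$.*

With Gold chains present, the hierarchy for optimal generators does not collapse. Let $\mathcal B_k$ consist of the languages obtained from $\{0,1\}^*$ by banning at most $k$ nonempty prefixes.

**Corollary 3 (Banned Prefixes).** *For $k\ge1$, the least budget of an optimal decoding-only generator for $\mathcal B_k$ is exactly $k$. No constant budget suffices for a countable class of prefix-closed binary languages containing every $\mathcal B_k$, such as the prefix-closed regular languages.*

By Theorem 2, training-time comparisons reduce all these budgets to one.

## 7 DISCUSSION

The two phases do different work. Training eventually removes every refutable hypothesis listed before the target, which makes it safe to overrule a first objector. Decoding continues the search for inversions that no finite training run can complete.

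The results assume noiseless comparisons, and the lower bounds are worst-case over rewards. The positive results give zero leakage and full coverage without a universal probability floor. It remains open which natural families of rewards permit a polynomial floor.

## A PROOFS

Let $\Delta(A)$ be the space of distributions supported within $A$, with the total variation metric. It is complete, and the finitely supported rational distributions are dense in it. Those with support exactly $A$ form a comeager set, since each condition $P(x)>0$ is open and dense. The probability of any event determined by $S_n$ and the seed is $n$-Lipschitz in $P$.

For $K=L_{i^\star}$, let $F_K$ contain one string of $K\setminus L_i$ for each $i<i^\star$ for which this difference is nonempty. A member of a finite subfamily of $\mathcal L$ is *critical* if it is contained in every member of the subfamily with smaller index. The critical members form a chain. If $K$ belongs to the subfamily and every member contains $F_K$, then $K$ is critical.

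**Lemma 2 (Locking).** *Let $Z$ be a complete metric space. Let $h_n:Z\to[0,1]$ be upper semicontinuous functions that tend to $1$ on a comeager set. For every $\varepsilon>0$ and nonempty open $O\subseteq Z$, there are $N$ and a nonempty open $O'\subseteq O$ such that $h_n\ge1-\varepsilon$ on $O'$ for all $n\ge N$.*

*Proof.* As $N$ varies, the closed sets $\bigcap_{n\ge N}\{h_n\ge1-\varepsilon\}$ cover a comeager set. By the Baire category theorem, one of them contains a nonempty open subset of $O$. □

### A.1 Proofs for Section 4

**Proof of Lemma 1.** Suppose $r$ is faithful to $L$ and $L'$. Strings $x\in L\setminus L'$ and $y\in L'\setminus L$ would satisfy both $r(x)>r(y)$ and $r(y)>r(x)$. So the two sets are comparable.

Let $(K,r)$ be unresolvable. We choose members $A_j\subsetneq K$ to which $r$ is faithful. Take any such $A_1$, and require $A_{j+1}$ to contain $K\cap X_j$ and a string of $K\setminus A_j$. Comparability forces $A_j\subsetneq A_{j+1}$. The union is $K$, so this is a Gold chain.

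Conversely, let $(A_j)$ be a Gold chain with union $K$. Set $r(x)=1/\min\{j:x\in A_j\}$ on $K$ and $r=0$ elsewhere. This reward is faithful to $K$ and to every $A_j$. Every finite subset of $K$ lies in some $A_j$, so $(K,r)$ is unresolvable. □

**Proof of Proposition 1.** Suppose the generator is exact on an unresolvable $(K,r)$. Keep $r$ fixed, and let $h_n(P)$ be the probability that all output supports equal $K$. By Lemma 2, there is a ball in $\Delta(K)$, with a finitely supported centre $P_0$, on which $h_n\ge2/3$ for all large $n$.

Choose $L\in\mathcal L$ with $\operatorname{supp}P_0\subseteq L\subsetneq K$ and $r$ faithful to $L$. The ball contains a distribution $P$ with support exactly $L$. On the instance $(L,r)$ with data from $P$, we have $\Gamma_n>0$ with probability at least $2/3$ for all large $n$. So the generator is not safe. □

**Proof of Theorem 1.** Let $K$ have no tell-tale. Then $K$ is infinite. Suppose a generator as in (a) or (b) exists.

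*Step 1: A space of rewards.* Let $R=(\mathbb Q\cap(0,1))^K$ with the product of discrete topologies. This space is completely metrizable. Extend each $r\in R$ by $0$ outside $K$, so that it is faithful to $K$.

Fix a member $L\subsetneq K$. The rewards for which $L$ has an inversion form an open set. This set is also dense. Given finitely many assigned values, choose $v\in L$ and $u\in K\setminus L$ with at least one unassigned, and give them equal values. Since $\mathcal L$ is countable, $(K,r)$ is resolvable for a comeager set of $r\in R$.

*Step 2: Semicontinuity.* For (a), let $h_n(P,r)$ be the probability that all output supports equal $K$. For (b), let it be the minimum in (1), taken to be $1$ over the empty set.

Fix a sample and a seed, and let $r_j\to r$ in $R$. Any finite computation under $r$ is reproduced under $r_j$ for all large $j$. In particular, training eventually returns the same decoder. In case (a), this decoder alone determines the event. In case (b), each run of the decoder is eventually reproduced too, so $\mu_n(x;p)$ converges by dominated convergence.

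In both cases the indicators of the relevant events are upper semicontinuous in $r$. By the reverse Fatou lemma, so are their probabilities. The Lipschitz bound in $P$ is uniform in $r$, and finite minima preserve upper semicontinuity. Hence $h_n$ is upper semicontinuous on $\Delta(K)\times R$.

*Step 3: A smaller target.* By Step 1, $h_n\to1$ on a comeager set. Lemma 2 gives a ball $O\subseteq\Delta(K)$ with finitely supported centre $P_0$, and an assignment $\rho$ of rewards on a finite $F\subseteq K$, with the following property. For all large $n$, we have $h_n(P,r)\ge2/3$ whenever $P\in O$ and $r\in R$ extends $\rho$. By extending $\rho$, we may assume that $\operatorname{supp}P_0\subseteq F$.

Choose $L\in\mathcal L$ with $F\subseteq L\subsetneq K$, and choose $P\in O$ with support $L$. Extend $\rho$ by $1/2$ on $L\setminus F$. On $K\setminus L$, use a positive rational smaller than all values used so far. The resulting $r$ is faithful to $L$ and attains its minimum over $L$. So $(L,r)$ is a resolvable instance.

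*Step 4: Contradiction.* In case (a), the output supports on this instance equal $K\ne L$ with probability at least $2/3$ for all large $n$. This contradicts exactness.

In case (b), fix $x\in K\setminus L$. For all large $n$, with probability at least $2/3$, some prompt gives $x$ prefix mass at least $\alpha_n$. Every extension of $x$ lies outside $L$. On this event the error for target $L$ satisfies $\Gamma_n\ge\alpha_n>\gamma_n$, contradicting (1). □

**Proof of Theorem 2.** Let $K=L_{i^\star}$. Choose $N\ge i^\star$ so that each $L_i$ with $i<i^\star$ that has an inversion has one within $X_N$. Let $n\ge N$. Then $K$ survives, and $r$ is faithful to every survivor of index at most $i^\star$.

*Step 1: Safety.* Let $x\notin K$. Since $K$ omits $x$, the first objector exists and has index at most $i^\star$. It has no inversion, so $x$ is never returned. The fallback string is in $K$. Hence $\Gamma_n=0$.

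*Step 2: Breadth.* Let $F$ witness resolvability, and suppose $F\subseteq S_n$. This fails with probability at most $\sum_{y\in F}(1-P(y))^n$.

Let $x\in K$. If $x$ has no objector, it is accepted whenever it is drawn. Otherwise its first objector $L$ contains $F$ and omits $x$. If $r$ were faithful to $L$, Lemma 1 would give $F\subseteq L\subsetneq K$, contradicting the choice of $F$. So $L$ has an inversion.

Among $L_1,\dots,L_n$, consider those that have an inversion. Let $c_n$ be the least $\nu$-mass of their sets of inversions, or $1$ if there are no such languages. Then $c_n>0$, and every drawn $x\in K$ is accepted with probability at least $c_n$. □

**Proof of Corollary 1.** A generator that is exact on every instance is safe. The claims about positive budgets and full knowledge follow from Lemma 1, Proposition 1 and Theorem 2.

For budget $0$, necessity is Theorem 1(a). Under Angluin's condition, the marking with all $T_L=\emptyset$ $0$-resolves every instance. Sufficiency therefore follows from Theorem 4, whose proof does not use this corollary. □

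### A.2 Proofs for Section 5

**Proof of Theorem 3.**

*Step 1: Training.* Let $W_n$ consist of $X_n$ and the first string of each nonempty difference $L_a\setminus L_b$ with $a,b\le n$. Compare all pairs in $W_n$. On sample $S$, keep the languages $L_i$ with $i\le n$ that contain $S$ and have no inversion within $W_n$. Let $C(S,n)$ be the smallest critical language among these, or $S$ if none is kept.

Under every prompt, the best-of-two decoder has support $\uparrow\! C(S,n)$. If $n\ge i^\star$ and $F_K\subseteq S\subseteq K$, then $K$ is critical, so $\uparrow\! C(S,n)\subseteq K$.

*Step 2: Persistent failure gives a Gold chain.* It suffices to find a finite $F\subseteq K$ and an $N$ such that $\uparrow\! C(S,n)=K$ whenever $F\subseteq S\subseteq K$ and $n\ge N$. Suppose none exist. We construct members $C_1,C_2,\dots$ of $\mathcal L$ with $\uparrow\! C_j\subsetneq K$. Start from any failure with $F_K\subseteq S$ and $n\ge i^\star$.

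Given $C_j=L_a$, choose $x\in K\setminus\uparrow\! C_j$. Take a failure $(S,n)$ with
$$F_K\cup\{x\}\cup(K\cap X_j)\subseteq S\subseteq K,\qquad n\ge\max\{i^\star,a\},\qquad x\in X_n,$$
and put $C_{j+1}=C(S,n)$.

If $C_j\not\subseteq C_{j+1}$, the first string $w$ of $C_j\setminus C_{j+1}$ lies in $W_n$. Since $x\notin\uparrow\! C_j$, we have $r(w)>r(x)$. Then $(w,x)$ is an inversion of $C_{j+1}$ within $W_n$, which training excluded. Thus $C_j\subseteq C_{j+1}$, and $x$ makes the inclusion strict. The union of the $C_j$ is $K$, so they form a Gold chain, a contradiction. □

**Proof of Proposition 2.** Enumerate the pairs $(L,E)$ with $L\in\mathcal L$ and $E\subseteq X$ finite. Run the first-objector generator on this list. A pair contains or omits a string according to $L$, and its inversions are the inversions of $L$ that avoid $E$. Call a pair *true* if it has none.

Some pair $(K,E)$ is true. For all large $n$ it survives, and every survivor listed before it is true. Step 1 of the proof of Theorem 2 then gives $\Gamma_n=0$.

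The languages of two true pairs $(L,E)$ and $(L',E')$ are comparable. Indeed, a string of $L\setminus L'$ has infinitely many extensions in $L$, and none is in $L'$. If the languages were incomparable, both differences would be infinite and would contain strings outside $E\cup E'$. Each of two such strings would have strictly larger reward than the other.

The construction of a Gold chain in Lemma 1 used only comparability. Hence some finite $F\subseteq K$ lies in no language $L\subsetneq K$ of a true pair. Once $F\subseteq S_n$, no true survivor omits a string of $K$. Every $x\in K$ is then accepted with positive probability. □

### A.3 Proofs for Section 6

**Proof of Theorem 4, sufficiency.** Keep the languages $L_i$ with $i\le n$ and $T_{L_i}\subseteq S_n\subseteq L_i$. If none is kept, output the first training string.

Otherwise the decoder sets $V$ to the smallest critical language and repeats the following $q$ times. It draws $(u,v)\sim\nu$ and compares the pair. If this is an inversion of $V$ and some critical language contains $u$, it replaces $V$ by the smallest such language. Finally, it samples from $\pi(\cdot\mid p)$ conditioned on $V$.

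Suppose $n\ge i^\star$ and $F_K\cup T_K\subseteq S_n$, so that $K$ is critical. Initially $V\subseteq K$. An update has $r(u)\ge r(v)$ with $v\in K$, so $u\in K$ and the inclusion $V\subseteq K$ persists. The generator is therefore safe.

Let $A_0$ be the initial $V$. Let $A_k\subseteq K$ be the smallest critical language containing $\uparrow\! A_{k-1}$. We claim that $V=A_k$ after $k$ rounds with positive probability.

- If $A_k=A_{k-1}$, this language has no inversion and $V$ stays fixed.
- Otherwise, some $u\in\uparrow\! A_{k-1}$ lies outside the critical language immediately below $A_k$. Drawing $u$ with a suitable $v\in A_{k-1}$ moves $V$ from $A_{k-1}$ to $A_k$.

Now let $F$ witness that the marking $q$-resolves $(K,r)$, and suppose also $F\subseteq S_n$. Then $F$ and all the $T_{A_k}$ lie in $S_n\subseteq A_0$. There is no $q$-tower over $F$, so $A_q=K$. Thus every output support equals $K$. The required finite sets lie in $S_n$ with probability tending to one. □

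**Proof of Theorem 4, necessity.** Fix a safe decoding-only generator of budget $q$. We build a marking that $q$-resolves every instance on which it is exact. Call a decoder *$A$-sound* if its output law is supported in $A$ for every prompt and every reward faithful to $A$.

*Step 1: Safety holds for all rewards at once.* We show that $\Pr[\text{the decoder is }A\text{-sound}]\to1$ whenever $\operatorname{supp}P=A\in\mathcal L$.

Put $M=2q+1$ and define the random reward
$$\tilde r(x)=\mathbb 1_A(x)+\frac{\xi_x}{M+1},$$
where the $\xi_x$ are independent and uniform on $\{1,\dots,M\}$. This reward is always faithful to $A$.

If a decoder is not $A$-sound, one of its trees of positive probability has a path that ends outside $A$ and is followed under some reward faithful to $A$. The comparisons on this path involve at most $2q$ strings. With probability at least $M^{-2q}$, the reward $\tilde r$ orders these strings in the same way, including ties. Training makes no comparisons, so the decoder is independent of $\tilde r$. Hence, for target $A$,
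$$M^{-2q}\Pr[\text{not }A\text{-sound}]\le\mathbb E_{\tilde r}\Pr[\Gamma_n>0\mid\tilde r].$$
The right side tends to $0$ by safety and dominated convergence.

*Step 2: One comparison refutes at most one level.* Suppose that $\uparrow\! A_{k-1}\subseteq A_k$ for $1\le k\le q$ under a reward $r$, and that a decoder of budget $q$ is $A_k$-sound for $0\le k\le q$. We show that its outputs under $r$ lie in $A_q$.

After an increasing transformation, we may assume $0<r<1$. Then $r_k:=r+\mathbb 1_{A_k}$ is faithful to $A_k$. A comparison has different answers under $r$ and $r_k$ only if its two strings, in some order, form an inversion of $A_k$. In that case both strings lie in $\uparrow\! A_k$, and hence in every later $A_{k'}$. Each comparison therefore changes its answer for at most one $k$.

A run has at most $q$ comparisons, and there are $q+1$ values of $k$. So each run under $r$ is also a run under some $r_k$. Its output lies in $A_k\subseteq A_q$.

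*Step 3: The marking.* A *rational ball* is an open ball in $\Delta(X)$, specified by a positive rational radius and a finitely supported rational centre. Write $\sigma(O)$ for the support of the centre, and enumerate the rational balls as $O_1,O_2,\dots$.

Let $\varepsilon=1/(3q+3)$, and suppose $\sigma(O)\subseteq A\in\mathcal L$. By Step 1 and Lemma 2 applied in $\Delta(A)$, we can fix a rational ball $\lambda(O,A)\subseteq O$ such that:

- $\sigma(\lambda(O,A))\subseteq A$;
- for all large $n$ and every $P\in\lambda(O,A)\cap\Delta(A)$, the decoder is $A$-sound with probability at least $1-\varepsilon$.

Let $\mathcal O_i$ be the finite set of balls obtained from $O_1,\dots,O_i$ by at most $q+1$ applications of the maps $\lambda(\cdot,L_j)$ with $j\le i$, where these are defined. Let $T_{L_i}$ consist of
$$L_i\cap\bigcup_{O\in\mathcal O_i}\sigma(O)$$
together with one string from each nonempty $L_i\setminus L_j$ with $j<i$.

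*Step 4: The finite set.* Suppose the generator is exact on $(K,r)$. By Lemma 2, there is a rational ball $O_h$ with $\sigma(O_h)\subseteq K$ and the following property. For all large $n$ and every $P\in O_h\cap\Delta(K)$, all output supports under $r$ equal $K$ with probability at least $2/3$.

Let $F$ consist of $\sigma(O_h)$ and one string from each nonempty $K\setminus L_j$ with $j<h$.

*Step 5: There is no tower over $F$.* Suppose $A_k=L_{i_k}$, for $0\le k\le q$, is one. Since $F\subseteq A_q\subsetneq K$, we have $i_q\ge h$. If $i_{k-1}<i_k$, then $A_{k-1}\subsetneq A_k$, so $T_{A_k}$ contains a string outside $A_{k-1}$. This contradicts $T_{A_k}\subseteq A_0$. Hence
$$h\le i_q\le\dots\le i_0 .$$

Set $Q_{q+1}=O_h$ and $Q_k=\lambda(Q_{k+1},A_k)$ for $k=q,\dots,0$. We check by downward induction that $Q_k$ is defined and $\sigma(Q_k)\subseteq A_0$. This holds for $Q_{q+1}$ because $F\subseteq A_0$. If it holds for $Q_{k+1}$, then $\sigma(Q_{k+1})\subseteq A_k$, so $Q_k$ is defined. The order of the indices gives $Q_k\in\mathcal O_{i_k}$. Since $\sigma(Q_k)\subseteq A_k$, it follows that $\sigma(Q_k)\subseteq T_{A_k}\subseteq A_0$.

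The centre $P$ of $Q_0$ lies in every $Q_k$ and in $\Delta(A_0)$. Draw the data from $P$, and let $n$ be large. By a union bound, the decoder is sound for all of $A_0,\dots,A_q$ with probability at least $2/3$. By Step 2, its outputs under $r$ then lie in $A_q\subsetneq K$. By Step 4, its supports equal $K$ with probability at least $2/3$. These two events are disjoint, a contradiction. □

**Proof of Corollary 2.**

*(a)* Take all $T_L=\emptyset$, and suppose that $(K,r)$ has a $2$-tower over every finite subset of $K$. Given a tower $(A_0^j,A_1^j,A_2^j)$, choose $x\in K\setminus A_2^j$. Since $x\notin\uparrow\! A_1^j$, every string of $A_1^j$ has larger reward than $x$. Choose the next tower over $\{x\}\cup(K\cap X_j)$. Then
$$A_1^j\cup\{x\}\subseteq\ \uparrow\! A_0^{j+1}\subseteq A_1^{j+1}.$$
So the languages $A_1^j$ form a Gold chain with union $K$. If there is no Gold chain, this marking therefore $2$-resolves every instance, and Theorem 4 applies.

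*(b)* Let $K=0^*\cup0^*1$, $z_j=0^{2j}1$ and $y_j=0^{2j+1}1$ for $j\ge1$. The class consists of $K$ and the languages
$$D_j=K\setminus\{z_j\},\qquad E_{j,k}=K\setminus\big(\{z_j,y_k\}\cup\{z_i:i\ge k\}\big)\quad(j<k).$$
All are prefix-closed. The $D_j$ form an antichain. So do the $E_{j,k}$: an inclusion $E_{j,k}\subseteq E_{j',k'}$ forces $k'=k$ through $y_{k'}$, and then $j'=j$ through $z_{j'}$. Hence there is no Gold chain, and budget $2$ suffices.

Fix any marking. Each finite subset of $D_j$ lies in $E_{j,k}$ for all large $k$. So we can choose $j_1<j_2<\cdots$ with $T_{D_{j_m}}\subseteq E_{j_m,j_{m+1}}$. Set $r(z_{j_m})=1/m$, set $r=2$ on the rest of $K$, and set $r=0$ outside $K$.

Every string of $E_{j_m,j_{m+1}}$ has reward above $1/m$, so $\uparrow\! E_{j_m,j_{m+1}}\subseteq D_{j_m}$. Every finite $F\subseteq K$ lies in $E_{j_m,j_{m+1}}$ for large $m$. The pair $(E_{j_m,j_{m+1}},D_{j_m})$ is then a $1$-tower over $F$. By Theorem 4, budget $1$ does not suffice.

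Now take the subclass $\{K,D_1,D_2,\dots\}$. Here $K$ has no tell-tale, so budget $0$ does not suffice. A $1$-tower must have target $K$ and $A_0=A_1=D_j$, with $r$ faithful to $D_j$. By Lemma 1, at most one $j$ qualifies for each $r$, and $F=\{z_j\}$ excludes it. So budget $1$ suffices. □

**Proof of Corollary 3.**

*Step 1: Budget $k$ suffices.* For $L\in\mathcal B_k$, let $W(L)$ be the set of nonmembers all of whose proper prefixes are members. This set determines $L$ and has at most $k$ elements. Let $T_L$ be the set of proper prefixes of strings in $W(L)$. If $L'\in\mathcal B_k$ and $T_L\subseteq L'\subsetneq L$, then $W(L)\subsetneq W(L')$.

Let $F$ witness that $(K,r)$ is resolvable, and suppose there is a $k$-tower over $F\cup T_K$. If $A_{l-1}=A_l$, then $r$ is faithful to this language, contrary to the choice of $F$. Thus
$$K\supsetneq A_k\supsetneq\dots\supsetneq A_0,$$
and each language contains the marked set of its predecessor. This gives $|W(A_0)|\ge k+1$, which is impossible. Theorem 4 yields an optimal decoding-only generator of budget $k$.

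*Step 2: Candidate towers.* Let $\mathcal L\supseteq\mathcal B_k$ be a countable class of prefix-closed binary languages, and fix any marking. For each $j\ge1$, put $A_{k-1}^j=X\setminus1^jX$. For $l=k-1,\dots,1$, put
$$A_{l-1}^j=A_l^j\setminus wX,\qquad w=1^{j-1}0^t1 .$$
Here $t\ge1$ exceeds the earlier choices of $t$ for this $j$ and the lengths of all marked strings of $A_l^j,\dots,A_{k-1}^j$. These languages lie in $\mathcal B_k$, and $A_0^j$ contains all their marked strings.

The prefixes banned for a given $j$ are pairwise incomparable, so $wX\subseteq A_l^j$ at each step. Also $A_0^{j+1}\supseteq A_{k-1}^j\cup\{1^j0\}$. Listing the languages by $j$ and then by $l$ gives a chain $H_1\subsetneq H_2\subsetneq\cdots$ with union $X$.

*Step 3: The reward.* Each $H_{m+1}$ contains a string $u_m$ with a proper prefix outside $H_m$. Take $w0$ within one value of $j$, and $1^j0$ when passing from $j$ to $j+1$. The sets $U_m=H_m\cup\{u_m\}$ are not prefix-closed, and $H_m\subseteq U_m\subseteq H_{m+1}$. Define
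$$r(x)=1/\min\{m:x\in U_m\}.$$

The nonempty proper subsets of $X$ to which $r$ is faithful are exactly the $U_m$. None belongs to $\mathcal L$, so $(X,r)$ is resolvable. On the other hand, $\uparrow\! H_m\subseteq U_m\subseteq H_{m+1}$. For every finite $F$ and all large $j$, the sequence $A_0^j,\dots,A_{k-1}^j$ is therefore a $(k-1)$-tower over $F$.

So no marking $(k-1)$-resolves every resolvable instance. By Theorem 4, no decoding-only generator of budget $k-1$ is optimal for $\mathcal L$. Both claims follow. □
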